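\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\T{\mathcal{T}}
\def\kl{\operatorname{kl}}
\def\lr{\mathrm{lr}}
\def\om{\overline{m}}
\def\um{\underline{m}}
\def\oy{\overline{y}}
\def\ux{\underline{x}}

\begin{document}
\title{\bf Uniformly Smaller and Nearly Optimal p-Values for Randomized Experiments with Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For randomized experiments with informatively missing outcomes, the two-step tests of Li, Sheng and Yu report $G+\beta$, where $G$ is a worst-case rank p-value and $\beta$ is the error probability of a preliminary bound on the missingness types. We show that the additive term is unnecessary: $G/(1-\beta)$ is valid under monotone missingness, and $G/(1-3\beta)$ under general missingness. Moreover, $G$ may be replaced by a smaller p-value obtained by trimming, which can raise the limiting power from zero to one. We then study how small a valid p-value can be. On every data set, a single likelihood ratio p-value $p$ is at most $e^R$ times any valid p-value that is monotone in the outcomes, where $R$ is of order $\{1+\log(1/p)\}^{1/3}$ up to powers of $\log n$. The cube root cannot be improved. Under random sampling, $p$ also decays at the best exponential rate among all valid tests of the sharp null. A combination of the two tests keeps these guarantees and is strictly smaller than $G+\beta$ whenever the latter is below $1/4$.
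\end{abstract}

\section{Introduction}

A randomized experiment supplies its own reference distribution, so a hypothesis on the individual treatment effects can be tested exactly, with no model for the outcomes \citep{fisher}. Attrition breaks this argument, because the units that respond under treatment need not be those that respond under control. \citet{lsy} restore finite-sample validity by evaluating a rank statistic at a least favorable imputation. Their most refined results, Theorems 5--7 of that paper, have two steps. The first bounds the numbers of units of each missingness type, with error probability $\beta$. The second computes a worst-case p-value $G$ subject to these bounds. The reported p-value is $G+\beta$.

This construction leaves three questions open. Must all of $\beta$ be paid, so that no data set can give a p-value below it? Do the tests deliver the trimmed comparisons of \citet{zr} and \citet{lee}, which they resemble when ties are ignored? How far are they from the best valid test?

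We first show that a multiplicative correction suffices (Theorem \ref{thm:trim}). The additive correction treats every failure of the first step as a false rejection. But the bounds that the test then uses are still conservative relative to the design, and we prove that a failure leads to rejection with probability not much above the nominal level. The same argument permits us to trim the extreme outcomes directly. The original algorithms instead optimize over the tie-breaking order, and this can cost them all of their power (Example \ref{eg:sep}).

We next construct a likelihood ratio randomization test and prove two converse results for it. The first holds on every data set, against all tests that are monotone in the outcomes (Theorem \ref{thm:data}). The second holds under random sampling, against all valid tests (Theorem \ref{thm:exp}). The error probability saved in Theorem \ref{thm:trim} pays for running this test as well, and so one p-value improves on the original two-step p-value and has both optimality properties (Theorem \ref{thm:comb}).

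The paper relates to three lines of work. The first is design-based inference with attrition. We take the framework, the composite outcomes and the first step from \citet{lsy}, who build on the rank tests of \citet{caughey}. \citet{cy} maximize a studentized randomization p-value over the possible sets of always-observed units. Both papers pay for a first step with the additive correction of \citet{bb}. To our knowledge, the multiplicative correction is new.

The second concerns the testable implications of the sharp null. These are inequalities of the type found by \citet{pearl} and \citet{kitagawa}; see also \citet{kr}. \citet{zeng} give kernel tests that allow arbitrary missing values, and \citet{bck} give finite-sample valid permutation tests for a general class of such inequalities, with lower bounds on power. Our addition is to match the evidence that the best valid test could provide.

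The third is the theory of optimal tests. The bound behind Theorem \ref{thm:exp} is that of \citet{bahadur}; \citet{hajek} showed that rank tests can attain it with complete data, and \citet{rr} study it for general i.i.d.\ nulls. Clipped likelihood ratios are due to \citet{huber}, and \citet{kz} use least favorable pairs in incomplete models. Here the alternative is unspecified and validity is required in every finite population. The cube root in Theorem \ref{thm:data} has the same origin as the regret of online isotonic regression, and our discretization and lower bound adapt ideas of \citet{kkm}.

\section{Framework and notation}

Unit $i=1,\ldots,n$ has real potential outcomes $Y_i(0),Y_i(1)$ and potential missingness indicators $M_i(0),M_i(1)$, where $M_i(z)=1$ means that the outcome is observed in arm $z$. We call this collection of fixed numbers a \emph{table}. In a completely randomized experiment (CRE), the assignment $Z$ is uniform on the set $\Z$ of binary sequences with $n_1\ge1$ ones and $n_0\ge1$ zeros. Let $M_i=M_i(Z_i)$, and let $n_{zm}$ count the units with $Z_i=z$ and $M_i=m$.

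For a given $\delta\in\R^n$, the sharp and bounded null hypotheses are
\[
H_\delta:\ Y_i(1)-Y_i(0)=\delta_i\ \text{ for all }i,
\qquad
H_{\preccurlyeq\delta}:\ Y_i(1)-Y_i(0)\le\delta_i\ \text{ for all }i.
\]
We work with the adjusted outcomes $X_i=Y_i(Z_i)-Z_i\delta_i$, which are known when $M_i=1$. A p-value $p$ is \emph{valid} if $\P(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and all tables that satisfy the null and the stated missingness assumption.

\section{Missingness mechanisms}

We consider the three mechanisms for which \citet{lsy} give two-step tests. Each allows missingness to depend on the potential outcomes.

\begin{assumption}[General missingness]\label{a:g}
The indicators $M_i(0)$ and $M_i(1)$ are unrestricted.
\end{assumption}
\begin{assumption}[Monotone missingness]\label{a:p}
$M_i(1)\ge M_i(0)$ for all $i$.
\end{assumption}
\begin{assumption}[Reversed monotone missingness]\label{a:n}
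$M_i(1)\le M_i(0)$ for all $i$.
\end{assumption}

Exchanging the arms and negating the adjusted outcomes preserves both nulls and turns Assumption \ref{a:n} into Assumption \ref{a:p}. Every procedure and result below carries over to Assumption \ref{a:n} by this reflection, so we treat only the first two.

\section{Preliminaries: rank statistics and the two-step test}

\subsection{Rank statistics}

For $\xi\in\Z$, let $S_j(\xi)=\xi_1+\cdots+\xi_j$. Write $\xi\preccurlyeq\xi'$ if $S_j(\xi)\ge S_j(\xi')$ for all $j$, that is, if the ones come later in $\xi'$. Let $t$ be any nondecreasing real function on $\Z$, and define
\[
G(c)=\P\{t(\xi)\ge c\},\qquad \xi\text{ uniform on }\Z.
\]
For $y\in[-\infty,\infty]^n$, let $t(Z,y)$ be the value of $t$ at the treatment labels sorted by increasing $y_i$. As in \citet{lsy}, ties are broken by a uniformly random ordering of the units, independent of $Z$, and probabilities include this ordering. Raising a treated value or lowering a control value never decreases $t(Z,y)$. All the rank-sum and Mann--Whitney-type statistics of that paper have this form.

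\subsection{The two-step p-value}\label{sec:old}

An \emph{imputation of type $(L,K,J)$} is a vector $y$ in which $K$ observed treated units and $J$ observed controls keep their values $X_i$, while $L$ missing treated units and the other $n_{01}-J$ observed controls receive $-\infty$. All remaining units receive $+\infty$.

The first step produces a set $\T$ of types. It uses an upper confidence limit $\hat M(n_{01})$ for $\sum_iM_i(0)$, with coverage at least $1-\beta_1$ for every table. Like the usual exact hypergeometric limits, $\hat M$ is taken to be integer-valued and nondecreasing, with $k\le\hat M(k)\le k+n_1$. Put $\om=\hat M(n_{01})-n_{01}$.

Under Assumption \ref{a:p}, $\beta_1=\beta$ and $\T$ consists of the single type $(0,\min\{n_{11},\om\},n_{01})$. Under Assumption \ref{a:g}, $\beta=\beta_1+\beta_2$, and a lower confidence limit based on $n_{01}$ likewise gives an integer $\um\le\om$. With $q_m$ the $1-\beta_2$ quantile of the number of controls among $m$ fixed units, set
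\begin{gather*}
\overline d=\max_{0\le m\le n_{11}+n_{01}}\Big(\frac{n\,q_m}{n_1n_0}-\frac m{n_1}\Big),\qquad
L_K=\min\{\om-K,n_{10}\},\qquad
J_K=\min\{\lfloor n_0(\overline d+K/n_1)\rfloor,n_{01}\},\\
\T=\big\{(L_K,K,J_K):\ \max\{0,\um-n_{10}\}\le K\le\min\{n_{11},\om\}\big\}.
\end{gather*}
For Mann--Whitney-type statistics, Theorems 5--7 of \citet{lsy} establish the validity of
\begin{equation}\label{eq:old}
\tilde p=G(\tilde T)+\beta .
\end{equation}
Under monotone missingness, $\tilde T$ is the minimum of $t(Z,y)$ over all imputations with type in $\T$. Under general missingness it is a closed-form lower bound on that minimum.

\section{Two-step randomization tests without the additive correction}

We leave the first step as it is and change the second in two ways. For each type we use one explicit imputation, and we rescale the resulting tail probability. Let $\kappa=1$ under monotone missingness and $\kappa=3$ under general missingness.

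\begin{algorithm}[Trimmed two-step test]\label{alg}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For a prespecified $\beta\in[0,1/\kappa)$, form $\T$ as in Section \ref{sec:old}.
\item For each $(L,K,J)\in\T$, take the imputation that keeps the $K$ smallest observed treated values and the $J$ largest observed control values. Make any remaining choices by a rule that does not use the tie-breaking order.
\item Let $T$ be the smallest value of $t(Z,y)$ over these imputations, and report
\[
p^{\mathrm{tr}}=\frac{G(T)}{1-\kappa\beta}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:trim}
Consider a CRE satisfying Assumption \ref{a:g} or \ref{a:p}. For every nondecreasing $t$, the p-value $p^{\mathrm{tr}}$ is valid for $H_{\preccurlyeq\delta}$, and hence for $H_\delta$. Moreover, $p^{\mathrm{tr}}\le\tilde p$ whenever $\tilde p\le1/\kappa$.
\end{theorem}

Thus the p-value is no longer bounded below by $\beta$, and $\beta$ may exceed the level of the test. Under monotone missingness one may even take $\beta=1/2$, so that $\hat M$ is a median estimate, at the price of a factor of two.

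The change from $\tilde T$ to $T$ matters as well. The minimization in $\tilde T$ favors sending to $+\infty$ the treated units that will lose their ties there. The resulting loss is of first order.

\begin{example}\label{eg:sep}
Let $\delta=0$ and $n_1=n_0\to\infty$. Suppose that all units respond under treatment, one third respond under control, and every $Y_i(1)$ exceeds every $Y_j(0)$. Use Assumption \ref{a:p}, the Mann--Whitney statistic, and the exact hypergeometric limit with fixed $\beta>0$. Both tests send about two thirds of the treated units to $+\infty$, where they tie with about two thirds of the controls. In Algorithm \ref{alg} these units win half of the ties. For $\tilde T$ they are the first two thirds of the treated units in the tie-breaking order, and they win a third of the ties. Hence, in probability,
\[
\frac{T}{n_1n_0}\to\frac13+\frac49\cdot\frac12=\frac59,
\qquad
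\frac{\tilde T}{n_1n_0}\to\frac13+\frac49\cdot\frac13=\frac{13}{27}.
\]
The null distribution concentrates at $1/2$. So the power of Algorithm \ref{alg} tends to one, while that of \eqref{eq:old} tends to zero even though the two samples are completely separated.
\end{example}

\begin{remark}
Some correction is necessary. Under Assumption \ref{a:p}, take $n_1=n_0=2$, $\beta=1/2$ and $\hat M(k)=2k$, with one unit always observed and three never observed. The largest Mann--Whitney value has $G=1/6$, but $T$ attains it with probability $\frac12\cdot\frac13+\frac12\cdot\frac16=\frac14$.
\end{remark}

\section{A randomization test using likelihood ratios}

\subsection{The test statistic}

The test above requires a choice of $t$. We now let the data choose, by measuring how well the outcome predicts the treatment label. Let $\rho_n=n_1/n$ and $b_n=\log(n+1)$.

A \emph{score} consists of $v_1,v_0\in[0,1]$ and a function $\theta:\R\to[0,1]$ that is constant on each of $s$ intervals partitioning $\R$. It is \emph{admissible} if
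\[
v_1\le\theta\le v_0\quad\text{under Assumption \ref{a:g}},
\qquad
\theta\le v_1=v_0\quad\text{under Assumption \ref{a:p}}.
\]
Set $\theta_i=\theta(X_i)$ for observed units and $\theta_i=v_{Z_i}$ for missing units. With $0\log0=0$, define
\[
\ell=\sum_{i=1}^n\Big\{Z_i\log\frac{\theta_i}{\rho_n}+(1-Z_i)\log\frac{1-\theta_i}{1-\rho_n}\Big\},
\qquad
\Lambda=\sup_{\text{admissible scores}}\{\ell-2(s+2)b_n\}.
\]
Let $\Lambda_\uparrow$ be the same supremum restricted to nondecreasing $\theta$. For fixed $(v_1,v_0)$, the maximization in $\Lambda$ is a standard segmentation problem, solved by dynamic programming in $O(n^2)$ steps. An incomplete search only makes the test conservative.

The reference distribution is that of the complete-data statistic
\[
t^{\lr}(\xi)=\max_{\mathcal P}\sum_{I\in\mathcal P}\{|I|\kl(\bar\xi_I,\rho_n)-2b_n\}.
\]
Here $\mathcal P$ ranges over partitions of $\{1,\ldots,n\}$ into intervals, $\bar\xi_I$ is the mean of $\xi$ on $I$, and $\kl$ is the Bernoulli Kullback--Leibler divergence. Let $G^{\lr}(c)=\P\{t^{\lr}(\xi)\ge c\}$ for uniform $\xi$.

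\begin{theorem}\label{thm:lr}
Consider a CRE satisfying Assumption \ref{a:g} or \ref{a:p}. Then $p^{\lr}=G^{\lr}(\Lambda)$ is valid for $H_\delta$, and $p^{\lr}_\uparrow=G^{\lr}(\Lambda_\uparrow)$ is valid for $H_{\preccurlyeq\delta}$. In addition, $G^{\lr}(c)\le e^{-c}$ for all $c$.
\end{theorem}

\subsection{Comparison with monotone tests on every data set}

Call a test \emph{monotone} if its rejection probability depends only on the two multisets of observed adjusted outcomes, and does not decrease when a treated outcome is raised or a control outcome is lowered. The test may be randomized, may use more than ranks, and may depend in any way on the numbers of missing units. Call a p-value monotone if all the tests $\{p\le\alpha\}$ are. After averaging over the tie-breaking order, the one-step and two-step tests of \citet{lsy} are monotone for all choices of their tuning parameters.

\begin{theorem}\label{thm:data}
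Consider a CRE satisfying Assumption \ref{a:g} or \ref{a:p}, and fix any data set. Let $p$ be $p^{\lr}$ or $p^{\lr}_\uparrow$, and put
\[
\mathcal L=\log(1/p),\qquad R=108\,(\mathcal L^{1/3}b_n^{4/3}+b_n^2).
\]
Every monotone level-$\alpha$ test of $H_\delta$ rejects on this data set with probability at most $\alpha e^R/p$. In particular, $p\le e^Rp'$ for every nonrandomized monotone p-value $p'$ that is valid for $H_\delta$.
\end{theorem}

The competitor $p'$ may be selected after seeing the data. Even so, $\log(1/p')\le\{1+o(1)\}\log(1/p)$ once $\mathcal L/\log^2n\to\infty$. We have not tried to reduce the constant, which makes the bound uninformative in small experiments. Since $p\ge1/|\Z|$, we always have $R=O(n^{1/3}\log^{4/3}n)$. No p-value achieves a smaller power of $n$.

\begin{proposition}\label{prop:low}
Let $n_1=n_0=16r^3$ for an integer $r\ge1$, under Assumption \ref{a:g} or \ref{a:p}. For every nonrandomized p-value $p$ valid for $H_\delta$, there are a data set and a valid nonrandomized monotone p-value $p'$ with $p\ge2^r(n+1)^{-2}p'$ on that data set.
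\end{proposition}

\subsection{Comparison with all tests under random sampling}

A comparison on every data set needs some restriction on the competitors, since a test can be tailored to any one data set. Under random sampling no restriction is needed. Suppose that the vectors $(Y_i(0),Y_i(1)-\delta_i,M_i(0),M_i(1))$ are i.i.d.\ from a fixed law, independently of $Z$, and that $\rho_n\to\rho\in(0,1)$. This model is used only to evaluate power.

Let $F_z(\cdot)=\P(X_i\in\cdot\,,M_i=1\mid Z_i=z)$. Call $(F_0,F_1)$ \emph{compatible} if $\int\max(dF_0,dF_1)\le1$ under Assumption \ref{a:g}, and if $F_0\le F_1$ as measures under Assumption \ref{a:p}. For a compatible pair set $\Gamma^*=0$. For an incompatible pair let
\[
\mu=\rho F_1+(1-\rho)F_0,\quad e=\rho\frac{dF_1}{d\mu},\quad w_1=\rho\{1-F_1(\R)\},\quad w_0=(1-\rho)\{1-F_0(\R)\}.
\]
Under Assumption \ref{a:g}, let $\theta^*=\min\{\max(e,v_1),v_0\}$, where $v_1\in[0,\rho)$ and $v_0\in(\rho,1]$ solve
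\begin{equation}\label{eq:vg}
\int(v_1-e)_+\,d\mu=(1-v_1)w_1,\qquad\int(e-v_0)_+\,d\mu=v_0w_0 .
\end{equation}
Under Assumption \ref{a:p}, let $\theta^*=\min(e,v)$, where $v_1=v_0=v\in(\rho,1]$ solves
\begin{equation}\label{eq:vp}
\int(e-v)_+\,d\mu=vw_0-(1-v)w_1 .
\end{equation}
Finally, let $\Gamma^*=\Gamma(\theta^*,v_1,v_0)$, where
\[
\Gamma(\theta,v_1,v_0)=\int\Big\{e\log\frac\theta\rho+(1-e)\log\frac{1-\theta}{1-\rho}\Big\}d\mu+w_1\log\frac{v_1}\rho+w_0\log\frac{1-v_0}{1-\rho}.
\]

\begin{theorem}\label{thm:exp}
In this sampling model, $n^{-1}\log(1/p^{\lr})\to\Gamma^*$ in probability, and $\Gamma^*>0$ for every incompatible pair. Any sequence of p-values $p_n'$ valid for $H_\delta$ under the same missingness assumption satisfies
\[
\P\{n^{-1}\log(1/p_n')\ge\Gamma^*+\varepsilon\}\to0\qquad\text{for all }\varepsilon>0.
\]
\end{theorem}

No continuity, smoothness or moment condition is imposed. The next example shows that $p^{\lr}$ detects constant effects that no test of a bounded null can detect.

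\begin{example}
Let $\delta=0$, $Y_i(0)\sim N(0,1)$ and $Y_i(1)=Y_i(0)+\tau$, with $0<|\tau|\le1/4$. All units respond under treatment, while those in either $10\%$ tail of $Y_i(0)$ are missing under control. Then
\[
F_0((-\infty,y])\le\{\Phi(y)-0.1\}_+\le\Phi(y-\tau)=F_1((-\infty,y])\quad\text{for all }y.
\]
By the quantile coupling, the data have the same law as in a population with no positive effect and full response under treatment. By symmetry the same is true with no negative effect. The tests of \citet{lsy} for Assumptions \ref{a:g} and \ref{a:p} are valid for bounded nulls, so in either direction they have power at most $\alpha$, for every $n$. However, $F_0\le F_1$ fails and $F_1(\R)=1$. The pair is therefore incompatible under both assumptions, and $p^{\lr}$ tends to zero exponentially.
\end{example}

\section{Combining the two tests}

Theorem \ref{thm:trim} leaves room to run the likelihood ratio test at no cost relative to \eqref{eq:old}. For $0<\beta<1/(\kappa+1)$, define
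\[
p^\dagger=\min\Big\{\frac{G(T)}{1-(\kappa+1)\beta},\ \frac{p^{\lr}}\beta\Big\}.
\]

\begin{theorem}\label{thm:comb}
Consider a CRE satisfying Assumption \ref{a:g} or \ref{a:p}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $p^\dagger$ is valid for $H_\delta$.
\item $p^\dagger<\tilde p$ whenever $\tilde p<1/(\kappa+1)$.
\item On every data set, $p^\dagger\le\beta^{-1}e^Rp'$, with $R$ and $p'$ as in Theorem \ref{thm:data}.
\item Under random sampling, $n^{-1}\log(1/p^\dagger)$ tends in probability to the optimal exponent $\Gamma^*$.
\end{enumerate}
With $p^{\lr}_\uparrow$ in place of $p^{\lr}$, parts (a)--(c) still hold, and (a) extends to $H_{\preccurlyeq\delta}$.
\end{theorem}

\section{Discussion}

Algorithm \ref{alg} can replace the original two-step tests with no new assumption and no new tuning parameter. The tie-breaking order must actually be drawn at random, because Theorem \ref{thm:trim} averages over it. The likelihood ratio test adds protection against a poor choice of rank statistic.

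Our optimality results concern the logarithm of the p-value. They do not assert optimal power at a fixed level against $n^{-1/2}$-local alternatives, where the penalty in $\Lambda$ is costly, and we have not compared the tests numerically. The best value of $\kappa$ under general missingness and the logarithmic factors in Theorem \ref{thm:data} remain open.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Ahlswede and Daykin(1978)]{ad} Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete} 43, 183--185.
\bibitem[Bahadur(1971)]{bahadur} Bahadur, R. R. (1971). \emph{Some Limit Theorems in Statistics}. SIAM.
\bibitem[Berger and Boos(1994)]{bb} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
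\bibitem[Bugni et~al.(2026)]{bck} Bugni, F. A., Canay, I. A. and Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.
\bibitem[Caughey et~al.(2023)]{caughey} Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B} 85, 1471--1491.
\bibitem[Chang and Yu(2026)]{cy} Chang, H. and Yu, Z. (2026). Randomization inference for the always-reporter average treatment effect. arXiv:2603.24970.
\bibitem[Cover and Thomas(2006)]{ct} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Dvoretzky and Motzkin(1947)]{dm} Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. \emph{Duke Math. J.} 14, 305--313.
\bibitem[Fisher(1935)]{fisher} Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
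\bibitem[H\'ajek(1974)]{hajek} H\'ajek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. \emph{Ann. Statist.} 2, 75--83.
\bibitem[Huber(1965)]{huber} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\bibitem[Kaido and Zhang(2019)]{kz} Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.
\bibitem[Kitagawa(2015)]{kitagawa} Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83, 2043--2063.
\bibitem[Kot{\l}owski et~al.(2016)]{kkm} Kot{\l}owski, W., Koolen, W. M. and Malek, A. (2016). Online isotonic regression. arXiv:1603.04190.
\bibitem[Kwon and Roth(2024)]{kr} Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.
\bibitem[Lee(2009)]{lee} Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Rev. Econ. Stud.} 76, 1071--1102.
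\bibitem[Li et~al.(2025)]{lsy} Li, X., Sheng, P. and Yu, Z. (2025). Randomization inference with sample attrition. arXiv:2507.00795.
\bibitem[Pearl(1995)]{pearl} Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. \emph{Proc. 11th Conf. Uncertainty in Artificial Intelligence}, 435--443.
\bibitem[Ram and Ramdas(2026)]{rr} Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
\bibitem[Zeng et~al.(2024)]{zeng} Zeng, Y., Adams, N. M. and Bodenham, D. A. (2024). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.
\bibitem[Zhang and Rubin(2003)]{zr} Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J. Educ. Behav. Stat.} 28, 353--368.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
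\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Useful lemmas}

Let $A,C,D,N$ be the sets of units with $(M_i(0),M_i(1))$ equal to $(1,1),(0,1),(1,0),(0,0)$, respectively. For a set $B$ of units, $B_0$ and $B_1$ denote its numbers of control and treated units. Thus $n_{01}=A_0+D_0$, $n_{10}=D_1+N_1$ and $n_{11}=A_1+C_1$. Let $\mathcal G$ be generated by $(A_1,C_1,D_1,N_1)$.

Read a sequence in $\Z$ as a lattice path from $(0,0)$ to $(n_0,n_1)$, whose position at time $j$ is $(j-S_j,S_j)$. Let $\xi$ be uniform on $\Z$. Fix $c$, and write
\[
g=G(c),\qquad h(P,P')=\P\{t(\xi)\ge c\mid\xi\text{ visits }P\text{ and }P'\},\qquad h(P)=h(P,P).
\]
Let $s_j=\min\{y:\P(S_j\le y)\ge1-\beta\}$. Since $S_j\le S_{j+1}\le S_j+1$, the points $(j-s_j,s_j)$ also form a lattice path, which we call $\Pi$. Let $\oy(x)$ be its largest height at abscissa $x$, and $\ux(y)$ its smallest abscissa at height $y$. Both functions are nondecreasing. A point $(x,y)$ is \emph{low} if the equivalent conditions
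\[
y\le s_{x+y},\qquad y\le\oy(x),\qquad x\ge\ux(y)
\]
hold, and \emph{high} otherwise. A set $B$ of units is low or high according as $(B_0,B_1)$ is. Any fixed set is high with probability at most $\beta$.

\begin{lemma}\label{l:mono}
Let $f\ge0$ be nondecreasing on $\Z$. Condition $\xi$ on finitely many events of the forms $\{\xi\text{ visits }(x,y)\}$ and $\{S_j\le y\}$. The conditional mean of $f$ does not decrease if visited points are moved right or down, or if $\{\xi\text{ visits }(x,y)\}$ is relaxed to $\{S_{x+y}\le y\}$, provided the old and the new conditions can each be met. In particular, for $Q,Q'$ on $\Pi$ we have $h(Q)\le g/(1-\beta)$ and, if $\beta<1/2$,
\begin{equation}\label{eq:two}
h(Q,Q')\le\frac g{1-2\beta},\qquad
\P\{t(\xi)\ge c\mid\xi\text{ visits }Q,\ S_j\le s_j\}\le\frac g{1-2\beta}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:first}
\textup{(a)} $\om\ge\oy(n_{01})$. \textup{(b)} Under Assumption \ref{a:g}, let $0\le K\le\min\{n_{11},\om\}$ and $J_K<n_{01}$. Then $J_K\ge n_{01}-\ux(\om-K)$ and $J_K\ge n_0-\ux(n_1-K)$.
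\end{lemma}

Call a triple of nonnegative integers \emph{covered} if it is bounded coordinatewise by a member of $\T$.

\begin{lemma}\label{l:thin}
Suppose that $H_{\preccurlyeq\delta}$ holds. If $(L,K,J)$ is a $\mathcal G$-measurable covered triple with $K\le A_1$ and $J\le A_0$, then
\[
\P(T\ge c\mid\mathcal G)\le h\big((n_{01}-J,L),(n_{01},L+K)\big).
\]
\end{lemma}

For the last two lemmas, fix a data set. Let $W_i=X_i$ for observed units and $W_i=+\infty$ for missing controls. For missing treated units let $W_i=-\infty$ under Assumption \ref{a:g} and $W_i=+\infty$ under Assumption \ref{a:p}. Let $\zeta\in\Z$ list the labels in increasing order of $W_i$, with treated units first among ties. Put $U(\zeta)=\P(\xi\succcurlyeq\zeta)$.

\begin{lemma}\label{l:conv}
A monotone level-$\alpha$ test of $H_\delta$ rejects on the data set with probability at most $\alpha(n+1)^2/U(\zeta)$.
\end{lemma}

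\begin{lemma}\label{l:count}
For every $\gamma\in(0,1]$, there are an integer $r\le8b_n/\gamma$ and an admissible score with nondecreasing $\theta$ and $s\le r$ such that $\log\{1/U(\zeta)\}\le(1+\gamma^2)\ell+1+8rb_n$.
\end{lemma}

We write $\eta$ for the binary entropy and use the standard bounds \citep{ct}
\begin{equation}\label{eq:bin}
\frac1{k+1}\le\binom km e^{-k\eta(m/k)}\le1,\qquad\text{and}\qquad\binom km e^{-k\eta(m/k)}\ge\frac1{\sqrt{2k}}\ \text{ for }0<m<k.
\end{equation}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:trim}]
Since $T\ge\tilde T$, we have $G(T)\le\tilde p-\beta$, which is at most $(1-\kappa\beta)\tilde p$ when $\tilde p\le1/\kappa$. This proves the comparison. For validity it suffices to show that $\P(T\ge c)\le g/(1-\kappa\beta)$ for every $c$. Write $k=n_{01}$.

Consider first Assumption \ref{a:p}, under which $k=A_0$. The triple $(0,\min\{A_1,\oy(k)\},k)$ is covered, by Lemma \ref{l:first}(a). By Lemmas \ref{l:thin} and \ref{l:mono}, $\P(T\ge c\mid\mathcal G)$ is at most $h((A_0,A_1))$ if $A$ is low, and at most $h((k,\oy(k)))\le g/(1-\beta)$ if $A$ is high. The point $(A_0,A_1)$ is distributed as the position of $\xi$ at time $|A|$, so $\E h((A_0,A_1))=g$. Hence
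\[
\P(T\ge c)\le g+\frac{\beta g}{1-\beta}=\frac g{1-\beta}.
\]

Now consider Assumption \ref{a:g}. Let $D'=D\cup N$, so that $D_1'=n_{10}$. For $B\in\{D,D'\}$ define $P=(D_0,B_1)$ and $P'=(k,B_1+A_1)$. If $B_1\le\oy(k)$, put
\[
Q=(\max\{D_0,\ux(B_1)\},B_1),\qquad Q'=(k,\min\{B_1+A_1,\oy(k)\}).
\]
That is, each of $P,P'$ is moved onto $\Pi$ if it is high. If $B_1>\oy(k)$, put $Q=Q'=(k,\oy(k))$. Write $h_B=h(Q,Q')$.

First, we show that $\P(T\ge c\mid\mathcal G)\le h_B$, where $B=D'$ if $D'$ is high and $B=D$ otherwise. By Lemma \ref{l:thin}, we need only check that the triple corresponding to $(Q,Q')$ is covered. If $B_1>\oy(k)$, the triple is $(\oy(k),0,0)$, and $\oy(k)\le\min\{n_{10},\om\}$. The member of $\T$ with $K=\max\{0,\om-n_{10}\}$ covers it. If $B_1\le\oy(k)$, then $k\ge\ux(B_1)$, and the triple is
\[
\big(B_1,\ \min\{A_1,\oy(k)-B_1\},\ \min\{A_0,k-\ux(B_1)\}\big).
\]
There are two cases.
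\begin{itemize}[itemsep=0pt]
\item If $\om-B_1\le n_{11}$, take the member of $\T$ with $K=\om-B_1$. It has $L_K=B_1$. By Lemma \ref{l:first}, $K\ge\oy(k)-B_1$ and $J_K\ge k-\ux(B_1)$.
\item Otherwise $B_1<\om-n_{11}\le n_{10}=D_1'$, so by the choice of $B$ the set $D'$ is low. Take $K=n_{11}\ge A_1$, for which $L_K>B_1$. Either $J_K=k\ge A_0$, or Lemma \ref{l:first}(b) gives $J_K\ge n_0-\ux(n_{10})\ge n_0-D_0'\ge A_0$.
\end{itemize}
The triple is covered in both cases. Consequently,
\begin{align}\label{eq:four}
\P(T\ge c)\le{}&\E(h_{D'};\,D'\text{ high})+\E(h_D;\,D\text{ high})\nonumber\\
&+\E(h_D;\,D\text{ low},\,D\cup A\text{ high})+\E(h_D;\,D\text{ low},\,D\cup A\text{ low}).
\end{align}

Second, we bound the first two terms. Fix $B\in\{D,D'\}$, and condition on assignments $Z_B$ of its units for which $B$ is high. Then $P$ is high, because $D_0\le B_0$. If $P'$ is also high, both $Q$ and $Q'$ lie on $\Pi$, and $h_B\le g/(1-2\beta)$ by \eqref{eq:two}. If $P'$ is low, then $Q'=P'$, and $Q=(\ux(B_1),B_1)$ is a point of $\Pi$ determined by $Z_B$.

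Given $Z_B$, the point $P'$ is distributed as the position at time $j=D_0+B_1+|A|$ of $\xi$ conditioned to visit $P$ and $(n_0-B_0+D_0,n_1)$. It is low exactly when $S_j\le s_j$. By Lemma \ref{l:mono}, $y\mapsto h(Q,(j-y,y))$ is nonincreasing where it is defined. Extend it to a nonnegative nonincreasing function of all $y$; its value at $S_j(\xi)$ is then nondecreasing in $\xi$. Apply Lemma \ref{l:mono} to this function, moving the two visited points right to $Q$ and $(n_0,n_1)$. The new conditions can be met, because every low value of $P'$ is coordinatewise at least $Q$. Together with \eqref{eq:two}, this gives
\[
\E(h_B\mid Z_B,\ P'\text{ low})\le\P\{t(\xi)\ge c\mid\xi\text{ visits }Q,\ S_j\le s_j\}\le\frac g{1-2\beta}.
\]
Each of the first two terms of \eqref{eq:four} is therefore at most $\beta g/(1-2\beta)$.

Third, take $B=D$, so that $(P,P')$ is distributed as the pair of positions of $\xi$ at times $j=|D|$ and $|D|+|A|$. In the last term of \eqref{eq:four} we have $(Q,Q')=(P,P')$, so that term is at most $\E h(P,P')=g$. For the third term, condition on a high value of $P'$. If $P$ is low, then $D_1\le\oy(D_0)\le\oy(k)$, so $Q=P$ and $Q'=(k,\oy(k))$. Arguing as above, now moving the visited point $P'$ down to $Q'$, we obtain
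\[
\E(h_D\mid P',\ P\text{ low})\le\P\{t(\xi)\ge c\mid\xi\text{ visits }Q',\ S_j\le s_j\}\le\frac g{1-2\beta}.
\]
So the third term is also at most $\beta g/(1-2\beta)$. In total,
\[
\P(T\ge c)\le g+\frac{3\beta g}{1-2\beta}\le\frac g{1-3\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lr}]
List the units of $D$ first, then those of $A$ by increasing $Y_i(0)$, and then those of $C\cup N$, breaking ties in a fixed way. The labels in this order form a uniform element $\xi$ of $\Z$. Given an admissible score, let $\theta_i'$ equal $v_1$ on $D$, $\theta(Y_i(0))$ on $A$, and $v_0$ on $C\cup N$.

We have $\theta_i\le\theta_i'$ for treated units and $\theta_i\ge\theta_i'$ for controls. Outside $A$ this follows from admissibility, recalling that $D$ is empty under Assumption \ref{a:p}. On $A$ it follows from $H_\delta$, or from $H_{\preccurlyeq\delta}$ if $\theta$ is nondecreasing. So replacing $\theta_i$ by $\theta_i'$ does not decrease $\ell$. Along the list, $\theta'$ is constant on each of at most $s+2$ intervals, and an interval $I$ contributes at most $|I|\kl(\bar\xi_I,\rho_n)$. Therefore $\Lambda\le t^{\lr}(\xi)$ under $H_\delta$ and $\Lambda_\uparrow\le t^{\lr}(\xi)$ under $H_{\preccurlyeq\delta}$, which proves validity.

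Now fix a partition into $r$ intervals. We have
\[
\sum_I|I|\kl(\bar\xi_I,\rho_n)=n\eta(\rho_n)-\sum_I|I|\eta(\bar\xi_I).
\]
There are at most $(n+1)^{r-1}$ vectors of interval sums. By \eqref{eq:bin}, each contributes at most $n+1$ to the expected exponential of this quantity. Hence
\[
\E e^{t^{\lr}(\xi)}\le\sum_{r=1}^n\binom{n-1}{r-1}(n+1)^{-r}=\frac1{n+1}\Big(1+\frac1{n+1}\Big)^{n-1}\le1,
\]
and Markov's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}]
By Theorem \ref{thm:lr}, the score in Lemma \ref{l:count} satisfies $\ell-2(r+2)b_n\le\Lambda_\uparrow\le\mathcal L$. Since $b_n\ge1$,
\[
\log\frac{(n+1)^2}{U(\zeta)}\le(1+\gamma^2)\mathcal L+12rb_n+11b_n\le\mathcal L+\gamma^2\mathcal L+\frac{107\,b_n^2}\gamma .
\]
With $\gamma=\min\{1,(b_n^2/\mathcal L)^{1/3}\}$ the right side is at most $\mathcal L+R$, and Lemma \ref{l:conv} gives the first claim. For the second, apply it to the test $\{p'\le\alpha\}$, with $\alpha$ the observed value of $p'$.
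\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
For $z\in\Z$, let $p_z'$ equal $U(z)$ if $\zeta\succcurlyeq z$, and $1$ otherwise. In $\zeta$, the $i$th one follows the $j$th zero exactly when the $i$th smallest treated $W$ strictly exceeds the $j$th smallest control $W$. This shows that $p_z'$ is monotone. It also shows that $\zeta\preccurlyeq\xi$ under $H_\delta$, with $\xi$ as in the proof of Theorem \ref{thm:lr}. So $p_z'$ is valid.

Take the null table with $Y_i(0)=i$ and no missingness. Assignment $z$ gives $\zeta=z$ and a value $p(z)$. By validity the $i$th smallest of these values is at least $i/|\Z|$, so $\sum_z\{|\Z|p(z)\}^{-1}\le1+\log|\Z|\le n+1$. It therefore suffices to prove
\begin{equation}\label{eq:sum}
\sum_z\{|\Z|U(z)\}^{-1}\ge2^r/(n+1).
\end{equation}

Divide the positions into $2r$ blocks of length $k=16r^2$. Consider integer vectors $m$ with $8r(j-1)<m_j\le8rj$ for $1\le j\le r$. By the Cauchy--Schwarz inequality, at least $(8r)^{2r}/(n+1)$ pairs $(m,m')$ have equal sums. Each such pair gives nondecreasing block counts $(m_1,\ldots,m_r,k-m_r',\ldots,k-m_1')$ with total $n_1$. Let $\nu$ be the product Bernoulli law with the corresponding block means.

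If $z$ has these counts, then $\nu(z')\ge\nu(z)$ for all $z'\succcurlyeq z$, because the odds are nondecreasing along the positions. Hence $|\Z|U(z)\le1/\nu(z)$. By \eqref{eq:bin}, the sum of $\nu(z)$ over such $z$ is at least $(2k)^{-r}$. Summing over the pairs gives \eqref{eq:sum}, since $(8r)^2/(2k)=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
First, every compatible pair arises from a null population. Let $f_0,f_1$ be its densities. Draw $Y(0)=Y(1)-\delta$ from the sub-density $\max(f_0,f_1)$, and let any remaining mass consist of units that are never observed. With $V$ uniform on $(0,1)$, set $M(z)=1$ when $V\max(f_0,f_1)\le f_z$ at $Y(0)$. This population satisfies Assumption \ref{a:p} if $f_0\le f_1$.

Second, suppose that $(F_0,F_1)$ is incompatible. We have $(\rho-e)\,d\mu=\rho(1-\rho)(dF_0-dF_1)$. Hence, at the value $\rho$, the left side of each equation in \eqref{eq:vg} exceeds the right by $\rho(1-\rho)\{\int\max(dF_0,dF_1)-1\}>0$. For \eqref{eq:vp} the excess is $\int(\rho-e)_+d\mu>0$. At the other endpoints the differences are nonpositive, so solutions exist by continuity. Note that $v_1=0$ forces $w_1=0$, and $v_0=1$ forces $w_0=0$.

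Define $\mu$-densities $f_1=e/\theta^*$ and $f_0=(1-e)/(1-\theta^*)$, with $0/0=1$. Using $\mu(\R)=1-w_1-w_0$ and \eqref{eq:vg} or \eqref{eq:vp},
\[
\int f_1\,d\mu=1-\frac{w_1}{v_1}\quad\text{if }v_1>0,\qquad\int f_0\,d\mu=1-\frac{w_0}{1-v_0}\quad\text{if }v_0<1.
\]
Under Assumption \ref{a:p}, $f_0\le1\le f_1$. Under Assumption \ref{a:g},
\[
\int\max(f_0,f_1)\,d\mu=\mu(\R)+\int\frac{(e-v_0)_+}{v_0}\,d\mu+\int\frac{(v_1-e)_+}{1-v_1}\,d\mu=1.
\]
So the new pair is compatible. The likelihood ratio of one treated observation, under the true pair against the new one, is $\theta^*(X_i)/\rho$ if it is observed and $v_1/\rho$ if it is missing. For a control the ratios are $\{1-\theta^*(X_i)\}/(1-\rho)$ and $(1-v_0)/(1-\rho)$. Thus $\Gamma^*$ is a weighted sum of two Kullback--Leibler divergences. It is finite because the ratios are bounded, and positive because the two pairs differ.

Third, we prove the converse. Let $\ell_n^*$ be the log likelihood ratio of the whole sample, taking $\ell_n^*=0$ if $(F_0,F_1)$ is compatible. By the law of large numbers, $\ell_n^*/n\to\Gamma^*$ in probability. A valid p-value remains valid when the table is drawn from the null population. A change of measure therefore gives
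\[
\P\{p_n'\le e^{-n(\Gamma^*+\varepsilon)}\}\le e^{-n\varepsilon/2}+\P\{\ell_n^*>n(\Gamma^*+\varepsilon/2)\}\to0 .
\]

Finally, we show that $p^{\lr}$ attains the bound, which is trivial if $\Gamma^*=0$. Otherwise replace each component $x$ of $(\theta^*,v_1,v_0)$ by $(1-\varepsilon)x+\varepsilon\rho$. Since $\Gamma$ is concave and $\Gamma(\rho,\rho,\rho)=0$, the new value is at least $(1-\varepsilon)\Gamma^*$. All components are now bounded away from $0$ and $1$. Step functions are dense in $L^1(\mu)$, and clipping them preserves these bounds and admissibility. So some fixed admissible score, bounded away from $0$ and $1$, has $\Gamma\ge(1-2\varepsilon)\Gamma^*$. For this score $\ell/n\to\Gamma$ in probability, and $\log(1/p^{\lr})\ge\ell-2(s+2)b_n$ by Theorem \ref{thm:lr}. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comb}]
By Theorems \ref{thm:trim} and \ref{thm:lr},
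\[
\P(p^\dagger\le\alpha)\le\alpha\,\frac{1-(\kappa+1)\beta}{1-\kappa\beta}+\alpha\beta\le\alpha .
\]
If $\tilde p<1/(\kappa+1)$, then $G(T)\le\tilde p-\beta<\{1-(\kappa+1)\beta\}\tilde p$, which proves (b). Parts (c) and (d) follow from $p^\dagger\le p^{\lr}/\beta$, part (a), and Theorems \ref{thm:data} and \ref{thm:exp}. The argument for $p^{\lr}_\uparrow$ is the same.
\end{proof}

\section{Proofs of the useful lemmas}

\begin{proof}[Proof of Lemma \ref{l:mono}]
The set $\Z$ is a distributive lattice, in which $\xi\vee\xi'$ and $\xi\wedge\xi'$ have partial sums $\min(S_j,S_j')$ and $\max(S_j,S_j')$. A path visits $(x,y)$ exactly when
\[
\min\{y,j-x\}\le S_j\le\max\{y,j-x\}\quad\text{for all }j,
\]
and the upper bounds alone are equivalent to $S_{x+y}\le y$. So the old and new conditioning sets $\mathcal I$ and $\mathcal I'$ are given by lower and upper bounds on the $S_j$, and no bound for $\mathcal I'$ exceeds the corresponding bound for $\mathcal I$. It follows that $\xi\wedge\xi'\in\mathcal I$ and $\xi\vee\xi'\in\mathcal I'$ whenever $\xi\in\mathcal I$ and $\xi'\in\mathcal I'$.

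The theorem of \citet{ad} states that if nonnegative functions on a finite distributive lattice satisfy $f_1(\xi)f_2(\xi')\le f_3(\xi\vee\xi')f_4(\xi\wedge\xi')$ for all $\xi,\xi'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Applied to $(f1_{\mathcal I},1_{\mathcal I'},f1_{\mathcal I'},1_{\mathcal I})$, it gives $\E(f\mid\mathcal I)\le\E(f\mid\mathcal I')$.

For the three bounds, take $f=1\{t\ge c\}$ and relax each visit. The conditioning event becomes the intersection of one or two events $\{S_j\le s_j\}$, each of probability at least $1-\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:first}]
Treat the observed counts as fixed numbers, and write $k=n_{01}$. Suppose that $\om<n_1$, and consider a table in which $\hat M(k)+1=k+\om+1$ units have $M_i(0)=1$. If at most $k$ of them are controls, the confidence limit fails, because $\hat M$ is nondecreasing. Hence $\P(S_{k+\om+1}\le\om)\ge1-\beta_1$. So $(k,\om+1)$ is high, which proves (a), and also $\P(S_{k+\om}\le\om)\ge1-\beta_1$. Both conclusions are trivial if $\om=n_1$.

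For (b), let $J=J_K$ and $m=J+K+1\le n_{01}+n_{11}$. By the definitions of $\overline d$ and $J_K$,
\[
\frac{n\,q_m}{n_1n_0}-\frac m{n_1}\le\overline d<\frac{J+1}{n_0}-\frac K{n_1}=\frac{n(J+1)}{n_1n_0}-\frac m{n_1}.
\]
Thus $q_m\le J$, and any $m$ fixed positions contain at least $K+1$ ones with probability at least $1-\beta_2$. Let $(x,y)$ be $(k,\om)$ or $(n_0,n_1)$, so that $m\le x+y$ and $\P(S_{x+y}\le y)\ge1-\beta_1$. Using the $m$ positions that end at $x+y$, we get $\P(S_{x+y-m}\le y-K-1)\ge1-\beta$. Hence $(x-J-1,y-K)$ is high, that is, $x-J\le\ux(y-K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:thin}]
For a vector $y$, let $\Psi(y)$ be the probability over the tie-breaking order that $t(Z,y)\ge c$. It depends only on the multisets of treated and control values, and is nondecreasing in the former and nonincreasing in the latter. Let $y$ be the imputation of Algorithm \ref{alg} for a member of $\T$ that covers $(L,K,J)$. Since $y$ does not use the tie-breaking order, $\P(T\ge c\mid Z)\le\Psi(y)$.

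Construct $y'$ as follows. Choose uniformly at random $K$ treated and $J$ control units of $A$, and give them the values $Y_i(0)$. Give $-\infty$ to $L$ other treated units and $n_{01}-J$ other controls, and $+\infty$ to the rest. Under $H_{\preccurlyeq\delta}$, the sorted values of the $K$ chosen treated units are at least the $K$ smallest observed treated values. The sorted values of the $J$ chosen controls are at most the $J$ largest observed control values. Because $(L,K,J)$ is bounded by the type of $y$, the sorted treated values of $y'$ are at least those of $y$, and its sorted control values are at most those of $y$. So $\Psi(y)\le\Psi(y')$.

Given $\mathcal G$ and the set of chosen units, their $K+J$ labels are uniformly arranged, by symmetry. The tie-breaking order arranges the labels in the two infinite blocks uniformly and independently. Given $\mathcal G$, the sorted labels under $y'$ are therefore uniform over the paths that visit $(n_{01}-J,L)$ and $(n_{01},L+K)$. Thus $\E\{\Psi(y')\mid\mathcal G\}$ is the stated value of $h$.
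\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conv}]
Sort the $W_i$, and replace $\mp\infty$ by finite numbers below and above all observed values. We use null tables in which both adjusted potential outcomes of unit $j$ equal the $j$th sorted value. Only the missingness remains to be chosen.

For $z\succcurlyeq\zeta$, let $d_0$ be the position of the $n_{01}$th zero of $z$, and set $M_j(0)=1\{j\le d_0\}$. Here a zeroth symbol has position $0$, and the $(n_1+1)$th one has position $n+1$. Under Assumption \ref{a:g}, let $d_1$ be the position of the $n_{10}$th one, and set $M_j(1)=1\{j>d_1\}$. Under Assumption \ref{a:p}, let $d_1+1$ be the position of the $(n_{11}+1)$th one, and set $M_j(1)=1\{j\le d_1\}$. In the latter case $z\succcurlyeq\zeta$ implies $d_0\le n_{11}+n_{01}\le d_1$, so the assumption holds.

In this table, assignment $z$ produces exactly $n_{11}$ observed treated units and $n_{01}$ observed controls. Each one of $z$ is no earlier, and each zero no later, than its counterpart in $\zeta$. So the sorted observed treated outcomes are at least those in the given data, and the sorted control outcomes are at most those in the given data. A monotone test that rejects the given data with probability $\varphi$ therefore rejects under $z$ with probability at least $\varphi$.

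There are at most $(n+1)^2$ pairs $(d_0,d_1)$. One table thus serves a set of assignments of probability at least $U(\zeta)/(n+1)^2$, and $\varphi\,U(\zeta)/(n+1)^2\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
First, we choose a grid of slopes. Let $\omega^*=\arcsin\sqrt{\rho_n}$. Let $0=\omega_0<\cdots<\omega_r=\pi/2$ consist of the two endpoints, $\omega^*$, and those points $\omega^*\pm n^{-1/2}(1+\gamma)^i$, $i\ge0$, that lie between the endpoints. Since $(\pi/2)\sqrt n\le n+1$ and $\log(1+\gamma)\ge\gamma/2$, we have $r\le2(2b_n/\gamma+2)\le8b_n/\gamma$. Put $a_j=\sin^2\omega_j$ and $\Delta_j=\omega_j-\omega_{j-1}$. Jensen's inequality gives $\kl(\sin^2\omega,\rho_n)\ge-2\log\cos(\omega-\omega^*)\ge(\omega-\omega^*)^2$. Hence
\begin{equation}\label{eq:gap}
\Delta_j^2\le1/n+\gamma^2\kl(x,\rho_n)\qquad\text{for all }x\in[a_{j-1},a_j].
\end{equation}

Second, we construct the score. Let $u_j$ minimize $S_u(\zeta)-a_ju$ over $0\le u\le n$, with $u_0=0$ and $u_r=n$. Within a block of tied $W_i$ the ones come first, so the function is concave there, and we may take $u_j$ at the boundary of such a block. Comparing the minimizing properties gives $u_{j-1}\le u_j$. It also shows that, if $k_j=u_j-u_{j-1}>0$, the mean $x_j$ of $\zeta$ on $(u_{j-1},u_j]$ lies in $[a_{j-1},a_j]$. We omit empty intervals from now on.

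There is thus a nondecreasing step function $\vartheta$ on $[-\infty,\infty]$, with at most $r$ values, that equals $x_j$ at the $W_i$ in the $j$th interval. Let $\theta$ be its restriction to $\R$ and $v_0=\vartheta(\infty)$. Let $v_1=\vartheta(-\infty)$ under Assumption \ref{a:g} and $v_1=v_0$ under Assumption \ref{a:p}. This score is admissible, and
\begin{equation}\label{eq:ell}
\ell=\sum_jk_j\kl(x_j,\rho_n)=n\eta(\rho_n)-\sum_jk_j\eta(x_j).
\end{equation}

Third, we count rearrangements of one interval. Abbreviate $(k_j,x_j,a_{j-1},a_j)$ to $(k,x,a,a')$. By the choice of $u_{j-1}$ and $u_j$, on this interval every prefix of $\zeta$ has mean at least $a$ and every suffix has mean at most $a'$. Choose $\sigma\in[0,k]$ with $a\sigma+a'(k-\sigma)=kx$. Form two words, with numbers of zeros and ones
\[
\big(\lceil(1-a)\sigma\rceil,\ \lfloor a\sigma\rfloor\big)\qquad\text{and}\qquad\big(\lfloor(1-a')(k-\sigma)\rfloor,\ \lceil a'(k-\sigma)\rceil\big).
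\]
Together they have length $k$ and $kx$ ones. If nonempty, the first has mean at most $a$ and the second has mean at least $a'$. Call a word \emph{good} if no prefix has a larger mean than the whole word, or equivalently no suffix has a smaller mean. If both words are good, the partial sums of their concatenation are at most those of $\zeta$ on the interval.

Every word has a good cyclic shift, obtained by cutting at a maximum of its centered partial sums \citep{dm}. Put $\mathcal H(y_0,y_1)=(y_0+y_1)\eta(y_1/(y_0+y_1))$, with $\mathcal H(0,0)=0$. By \eqref{eq:bin}, there are at least $\exp\{\mathcal H(y_0,y_1)-2b_n\}$ good words with $y_0$ zeros and $y_1$ ones. The partial derivatives of $\mathcal H$ are $\log\{(y_0+y_1)/y_i\}\ge0$. So rounding one argument down and then the other up lowers $\mathcal H$ by at most $\int_0^1\log(n/y)\,dy\le2b_n$. The logarithm of the number of good pairs is therefore at least
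\[
\sigma\eta(a)+(k-\sigma)\eta(a')-8b_n=k\eta(x)-\{\sigma\kl(a,x)+(k-\sigma)\kl(a',x)\}-8b_n .
\]
The term in braces is zero if $x\in\{0,1\}$. Otherwise, by $\kl(a,x)\le(a-x)^2/\{x(1-x)\}$ and the Cauchy--Schwarz inequality, it is at most $k$ times
\[
\frac{(x-a)(a'-x)}{x(1-x)}=1-\frac{aa'}x-\frac{(1-a)(1-a')}{1-x}\le1-\Big\{\sqrt{aa'}+\sqrt{(1-a)(1-a')}\Big\}^2=\sin^2\Delta_j\le\Delta_j^2 .
\]

Finally, concatenating good pairs over all intervals gives distinct sequences $z\succcurlyeq\zeta$. Since $\log|\Z|\le n\eta(\rho_n)$, it follows from \eqref{eq:ell} and \eqref{eq:gap} that
\[
\log\frac1{U(\zeta)}\le\ell+\sum_jk_j\Delta_j^2+8rb_n\le(1+\gamma^2)\ell+1+8rb_n .\qedhere
\]
\end{proof}

\end{document}
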